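\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pred}{Pred}

\title{Minimax Rates of Model Specification Tests\\ for Stationary Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
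We determine how small a violation of a linear model for a stationary functional time series can be and still be detected. Three hypotheses are treated together: a prescribed autoregressive order, a functional ARMA$(p,q)$ specification, and separability of one autoregressive kernel. Lack of fit is measured by excess mean squared prediction error. We assume short-range dependence and moment conditions. The null kernels lie in an $\mathcal L^2$-ball, and the alternatives have a bounded autoregressive representation and are separated from the model with a slightly larger ball. The minimax rate is then $n^{-2/3}$. It is $n^{-2a/(2a+1)}$ if the covariance eigenvalues are $\mathcal O(j^{-a})$, for $a$ in a range fixed by the lag weights. These are also the rates for a fully specified null hypothesis. One test attains them without knowledge of $a$, and without identifiability or invertibility of the null model. The answer changes if the autoregressive operators are bounded only in operator norm. For Gaussian functional ARMA$(p,q)$ models with $1\le p\le q$, the rate up to logarithms is then $n^{-2a/(2a+1)}$ for $a\ge 3/2$, but $n^{-a/2}$ for $1\le a\le 3/2$.
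\end{abstract}

\section{Introduction}\label{sec1}

Functional autoregressive (FAR) and autoregressive moving-average (FARMA) equations are the standard linear models for a sequence of random curves \citep{Bosq}. Estimators of FARMA operators were constructed by \citet{Kuenzer} and \citet{KRA}, and \citet{MR} found minimax prediction rates for the FAR(1) model. A user of these models also needs to know whether a sample of size $n$ would reveal that the model is wrong.

Tests of the autoregressive order or of the fit of a FAR model are due to \citet{KR}, \citet{Zhang}, \citet{GM}, \citet{KKR} and \citet{AL}, among others. As \citet{Chang} point out, the guarantees for residual-based tests mostly concern correctly specified models. Our starting point is the work of \citet{CDZ}. They place three hypotheses in one framework: the order of a FAR model, a FARMA$(p,q)$ specification, and separability of an autoregressive kernel. Their statistics compare restricted and unrestricted estimates of the kernels in a long autoregression. Their calibration of the last two tests treats the error of the restricted estimate as negligible, and their power results concern fixed alternatives. To our knowledge, the optimal detection rate is not known for any of the three hypotheses.

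For a simple null hypothesis, testing is typically easier than estimation. With $d$ effective coordinates, a squared signal of order $\sqrt d/n$ can be detected, while the estimation error is of order $d/n$. See \citet{IS}, and \citet{HMV} for the functional linear model. Here, however, the null model contains unknown kernels that are as hard to estimate as the alternative itself. In a FARMA model they need not even be identified, because the autoregressive and moving-average parts may cancel, exactly or nearly, in any number of directions. It is therefore unclear whether testing keeps its advantage.

We show that the answer depends on the norm in which the unknown operators are bounded. Suppose that the covariance eigenvalues are $\mathcal O(j^{-a})$, which always holds with $a=1$. The minimax rates for the excess prediction error are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
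\hline
Null model & $1\le a\le 3/2$ & $a\ge 3/2$\\
\hline
FAR, FARMA or separable; kernels bounded in $\mathcal L^2$ & $n^{-2a/(2a+1)}$ & $n^{-2a/(2a+1)}$\\
FARMA with $1\le p\le q$; bounded operator norm & $n^{-a/2}$ & $n^{-2a/(2a+1)}$\\
\hline
\end{tabular}
\end{center}
Both rows require the dependence and moment assumptions of Section~\ref{sec4}, an autoregressive representation of the alternative, and an upper limit on $a$ determined by the lag weights. In both, the distance of an alternative is measured from the model with an enlarged norm bound. The second row concerns Gaussian processes and holds up to logarithmic factors. No lower bound or spacing condition is placed on any eigenvalue.

The first row says that square-integrable nuisance kernels cost nothing in rate. The second row covers the usual condition $\|\phi_1\|<1$ for a FARMA$(1,q)$ process. It exhibits a phase transition at $a=3/2$, below which the unknown operator slows every test by a power of $n$.

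We write each hypothesis as a system of instrumental-variable equations, as is classical for vector ARMA models \citep{TT}. Sample splitting and cross-products of independent moment estimates are familiar devices for many instruments \citep{AK,Chao}. \citet{Santos} tests nonparametric instrumental models without identification, and \citet{BC} obtain minimax rates under completeness for null classes of restricted complexity. The new step in our first test is a division of the regressors. The $\sqrt d$ directions of largest variance are fitted, and the others are eliminated with a pilot sample. Finiteness of the trace of the covariance operator makes both operations cost $\sqrt d/n$. The second row needs a multiscale version of this construction. Its lower bound matches moments of singular values, an idea used for matrix functionals by \citet{LNW} and \citet{TV}.

Section~\ref{sec2} introduces the autoregressive representation. Section~\ref{sec3} defines the hypotheses and the tests, and Section~\ref{sec4} states the results. Proofs and auxiliary lemmas are in the appendices. The paper is about rates: our tests have size tending to zero, and we give neither sharp constants nor a numerical study.

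\section{Autoregressive representation of functional time series}\label{sec2}

\textbf{Convention}: Let $\cH=\mathcal L^2([0,1])$. Norms of vectors are written $|\cdot|$, and $x\otimes y$ is the operator $z\mapsto\langle y,z\rangle x$. For an operator $A$, we write $\|A\|$, $|A|_F$ and $\|A\|_1$ for the operator, Hilbert--Schmidt and trace norms, $s_j(A)$ for the $j$th singular value, and $A^+$ for the Moore--Penrose inverse. We set $\langle A,B\rangle=\tr AB^*$. The $\mathcal L^2$-norm of a kernel equals the Hilbert--Schmidt norm of its operator. Projections are orthogonal, and $(A;B)$ is the operator $x\mapsto(Ax,Bx)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the process within the class considered.

We observe $Y_1,\ldots,Y_n$ from a centered stationary process in $\cH$ with covariance operator $\Sigma$. Fix $\tau\ge3$ and define the weighted past
\[
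\bm Y_t=(j^{-\tau}Y_{t-j})_{j\ge1}\in\ell^2(\cH),\qquad \Gamma=\EE[\bm Y_t\otimes\bm Y_t].
\]
Then $\tr\Gamma\le C\tr\Sigma$. For a constant $K$, let $\mathcal A$ be the class of processes with a representation
\begin{equation}\label{ar}
Y_t=\sum_{j\ge1}\psi_jY_{t-j}+\varepsilon_t,\qquad \sum_{j\ge1}j^{2\tau}|\psi_j|_F^2\le K^2,
\end{equation}
in which $\varepsilon_t$ is uncorrelated with $Y_s$ for $s<t$. The errors need not be independent or martingale differences. Membership in $\mathcal A$ is used only for uniform statements about power.

The effective dimension $m$ and the critical radius $\rho_n>0$ of the process are defined by
\begin{equation}\label{rho}
m(\mu)=\tr\Gamma(\Gamma+\mu)^{-1},\qquad n^2\rho_n^2=1+m(\rho_n).
\end{equation}
The solution is unique. Since $m(\mu)\le\tr\Gamma/\mu$, it satisfies $1/n\le\rho_n\le Cn^{-2/3}$.

\section{Model specification tests}\label{sec3}

\subsection{Null hypotheses and lack of fit}

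A model is specified by a set of lags $\cI\subset\{1,2,\ldots\}$ and integers $q,r\ge0$. Define
\[
U_t=(i^{-\tau}Y_{t-i})_{i\in\cI},\qquad V_t=\bm Y_{t-q},\qquad N=\EE[Y_t\otimes V_t],\qquad H=\EE[U_t\otimes V_t].
\]
We call $U_t$ the regressors and $V_t$ the instruments. Throughout, $G$ ranges over the projections in $\cH$ of rank at most $r$. The null hypothesis is
\begin{equation}\label{null}
H_0(M):\quad (I-G)N=\Phi H\quad\text{for some $G$ and some $\Phi$ with }|\Phi|_F\le M.
\end{equation}
It states that $(I-G)Y_t-\Phi U_t$ is uncorrelated with all $Y_s$, $s<t-q$. The three hypotheses of \citet{CDZ} are covered as follows.

\emph{FAR and FARMA models.} Take $\cI=\{1,\ldots,p\}$ and $r=0$. Every causal solution of
\[
Y_t=\sum_{i=1}^p\phi_iY_{t-i}+\varepsilon_t+\sum_{j=1}^q\theta_j\varepsilon_{t-j}
\]
with white noise $\varepsilon_t$ and $\sum_i i^{2\tau}|\phi_i|_F^2\le M^2$ satisfies $H_0(M)$. The FAR$(p)$ model is the case $q=0$.

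\emph{Separability.} Take $\cI=\{i:i\ne j\}$, $q=0$ and $r=1$. Suppose that $\psi_j(u,v)=g(u)h(v)$ in \eqref{ar} and that $\sum_{i\neq j} i^{2\tau}|\psi_i|_F^2\le M^2$. Then $H_0(M)$ holds with $G$ the projection on $g$. Larger values of $r$ cover kernels of rank at most $r$.

Let $\Pred$ denote the best linear predictor given $V_t$, applied to each coordinate. We measure lack of fit by
\begin{equation}\label{delta}
\Delta(M)=\inf_{G,\ |\Phi|_F\le M}\EE\big|\Pred\big((I-G)Y_t-\Phi U_t\big)\big|^2 .
\end{equation}
For a process in $\mathcal A$ and the FARMA model, this is the excess prediction error
\[
\inf_{\phi,\theta}\ \EE\Big|Y_t-\sum_{i=1}^p\phi_iY_{t-i}-\sum_{j=1}^q\theta_j\varepsilon_{t-j}\Big|^2-\EE|\varepsilon_t|^2,
\]
with $\phi$ restricted as above. Indeed, $Y_t-\Phi U_t$ is the sum of three uncorrelated terms: $\varepsilon_t$, a linear function of $\varepsilon_{t-1},\ldots,\varepsilon_{t-q}$, and its prediction from $V_t$. For separability, \eqref{delta} is the smallest excess error of a predictor that is optimal in one direction $g$ and does not use lag $j$ orthogonally to $g$.

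We write $H_0^{\rm op}(M)$ and $\Delta^{\rm op}(M)$ when $|\Phi|_F$ is replaced by $\|\Phi\|$, and $\Delta_\infty$ when $\Phi$ ranges over all bounded operators. Thus $\Delta_\infty\le\Delta^{\rm op}(M)\le\Delta(M)$.

Some bound on $\Phi$ is necessary for uniform control of the size. Let $e_t,e_t',\xi_t$ be independent standard normal variables and
\[
Y_t=(e_t+\vartheta\xi_{t-2},\ e_t'+\delta\xi_{t-1},\ \xi_t).
\]
For $\delta\neq0$ this is a FARMA$(1,1)$ process with an autoregressive coefficient $\vartheta/\delta$. For $\delta=0$ we have $\Delta_\infty=\vartheta^2$. Yet the law of the sample is continuous in $\delta$ in total variation. A related obstruction for conditional independence testing was found by \citet{LSP}.

\subsection{A test for square-integrable kernels}\label{sec32}

Let $n_0=\lfloor n/8\rfloor$. For $b=0,1,2,3$, block $b$ consists of the times $(2b+1)n_0<t\le(2b+2)n_0$. Let $\wh N_b$, $\wh H_b$ and $\wh\Gamma_b$ be the averages over block $b$ of $Y_t\otimes V_t$, $U_t\otimes V_t$ and $V_t\otimes V_t$, with the unobserved curves $Y_s$, $s\le0$, set to zero. Let $\wh\Sigma$ be the first diagonal block of $\wh\Gamma_0$. Choose $M_0>M$ and a sequence $1\le\kappa_n\to\infty$, which may diverge arbitrarily slowly.

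\begin{enumerate}
\item Let $\wh\gamma_1\ge\wh\gamma_2\ge\cdots$ be the eigenvalues of $\wh\Gamma_0$, and put
\[
d=\min\{j\ge1:\wh\gamma_{j+1}\le\sqrt j/n\},\qquad \lambda=\kappa_n\sqrt d/n .
\]
Let $\cE$ be the span of the first $d$ eigenvectors. For $b\ge1$, restrict $\wh N_b$ and $\wh H_b$ to $\cE$, and compress $\wh\Gamma_b$ to $\cE$.
\item Let $P$ be the projection on the first $\lceil\sqrt d\rceil$ eigenvectors of $\wh D_U=\bigoplus_{i\in\cI}i^{-\tau}\wh\Sigma$. Put
\[
\wh\Omega=\big\{\lambda(\wh\Gamma_1+\lambda)+\wh H_1^*(I-P)\wh H_1\big\}^{-1}.
\]
\item With $\wh R_b=(I-G)\wh N_b-\Phi P\wh H_b$, compute
\[
\wh Q(G,\Phi)=\langle\wh R_2\wh\Omega,\wh R_3\rangle,\qquad
T_n=\inf_{G,\ |\Phi|_F\le M}\big\{\wh Q(G,\Phi)+|\Phi|_F^2\big\}.
\]
Reject $H_0(M)$ if $T_n>M_0^2$.
\end{enumerate}

The following heuristic explains the rank of $P$. Minimizing over the coefficients of $k$ regressors overfits by about $k/n$. The weight $\wh\Omega$ eliminates the other regressors. It does so with an error of about $d/n$ times their largest variance, and that variance is $\mathcal O(1/k)$ because the trace is finite. The two costs balance at $k=\sqrt d$.

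\subsection{A test under an operator norm bound}\label{sec33}

Here $\cI=\{1,\ldots,p\}$, $1\le p\le q$, $r=0$, and the decay exponent $a\ge1$ is known. Set
\begin{equation}\label{varrho}
\varrho_n=n^{-\min\{a/2,\ 2a/(2a+1)\}},\qquad d=\lceil\varrho_n^{-1/a}\rceil .
\end{equation}
Define $\cE$ and the restricted estimates as before, but with this $d$. Let $\wh e_1,\ldots,\wh e_d$ be leading eigenvectors of $\wh D=\wh\Sigma\oplus\wh D_U$, each lying in one summand. Put
\[
\Lambda_j=(d/n)\min(j,d)^{-a},\qquad \mu_0=\Lambda_d .
\]
Let $\Lambda$ be the operator with eigenvalue $\Lambda_j$ on $\wh e_j$, $j\le d$, and eigenvalue $\mu_0$ on the orthogonal complement. Let $\Lambda_U$ be its block on the regressor space. For each $\mu$ in the grid $\{2^i\mu_0: i\ge0,\ 2^i\mu_0\le n\}$, define
\[
W=(\wh\Gamma_1+\varrho_n)^{-1/2},\quad \wh A_b=(\wh N_b;\wh H_b)W,\quad
\Omega_\mu=\big\{I+W\wh H_1^*(\Lambda_U+\mu)^{-1}\wh H_1W\big\}^{-1}.
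\]
Let $k(\mu)$ be the number of $j$ with $\Lambda_j>\mu$. Let $P_\mu$ project on the span of $\wh e_1,\ldots,\wh e_{k(\mu)}$ and the first $k(\mu)$ left singular vectors of $\wh A_1\Omega_\mu^{1/2}$. Let $\wh S_\mu$ be the symmetric part of $P_\mu\wh A_2\Omega_\mu\wh A_3^*P_\mu$.

The test accepts $H_0^{\rm op}(M)$ if and only if both of the following hold:
\begin{align}
&s_j(\wh A_1\Omega_\mu^{1/2})^2\le L_1(\Lambda_j+\mu)\quad\text{for all $j$ and $\mu$};\label{stage1}\\
&\text{some $B=(I,-\Phi)$ with $\|\Phi\|\le M$ satisfies }\tr(B\wh S_\mu B^*-L_2\mu)_+\le L_2\varrho_n\text{ for all }\mu.\label{stage2}
\end{align}
Here $(\cdot)_+$ is the positive part, and $L_1,L_2$ are powers of $\log n$ fixed in the proof.

\section{Main results}\label{sec4}

\subsection{Assumptions}

Fix $K\ge8$. The first condition is a form of physical dependence \citep{Wu,HK}.

\begin{assumption}\label{a1}
We have $Y_t=g(\eta_t,\eta_{t-1},\ldots)$ with i.i.d.\ $\eta_t$, and $\EE|Y_t|^2\le K$. If $Y_t^{(l)}$ is obtained by replacing all $\eta_s$, $s\le t-l$, by independent copies, then $(\EE|Y_t-Y_t^{(l)}|^2)^{1/2}\le Kl^{-2}$ for $l\ge1$.
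\end{assumption}

\begin{assumption}\label{a2}
For all $i\in\mathbb Z$, $n\ge1$ and Hilbert--Schmidt operators $B:\ell^2(\cH)\to\cH$,
\[
\Var\Big(\sum_{t=1}^n\langle Y_{t-i},B\bm Y_t\rangle\Big)\le Kn\,|\Sigma^{1/2}B\Gamma^{1/2}|_F^2 .
\]
\end{assumption}

\begin{assumption}\label{a3}
For all $v\in\ell^2(\cH)$, we have $(\EE\langle v,\bm Y_t\rangle^2)^{1/2}\le K\,\EE|\langle v,\bm Y_t\rangle|$.
\end{assumption}

Assumption~\ref{a2} says that sample autocovariances fluctuate at the usual scale in every direction. Assumption~\ref{a3} follows from bounded kurtosis of linear functionals. Both are easy to verify when the spectral density is at most a multiple of $\Sigma$, that is, when
\begin{equation}\label{dom}
\Var\Big(\sum_{t=1}^n\langle x_t,Y_t\rangle\Big)\le K_2\sum_{t=1}^n\langle x_t,\Sigma x_t\rangle
\qquad\text{for all $n$ and }x_1,\ldots,x_n\in\cH .
\end{equation}
The autocovariance decay and uniform positive definiteness assumed by \citet{CDZ} imply \eqref{dom}.

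\begin{proposition}\label{prop}
Suppose that \eqref{dom} holds and that the process is a linear function of independent centered real variables with unit variance and fourth moments at most $K_1$, where $K_1\ge3$. Then Assumptions~\ref{a2} and \ref{a3} hold whenever $K\ge\max\{(K_1-1)K_2,\sqrt{K_1}\}$. Gaussian processes satisfying \eqref{dom} are covered with $K_1=3$.
\end{proposition}

Let $\mathcal P$ be the class of processes satisfying Assumptions~\ref{a1}--\ref{a3}. For $1\le a<2\tau-2$, let $\mathcal P_a$ be the subclass on which $s_j(\Sigma)\le Kj^{-a}$ for all $j$. Note that $\mathcal P_1=\mathcal P$. Let $\mathcal G_a$ consist of the Gaussian members of $\mathcal P_a$ that satisfy \eqref{dom} with $K_2=K$.

\subsection{Optimal rates for square-integrable kernels}

\begin{theorem}\label{thm1}
Fix a model $(\cI,q,r)$ and numbers $0<M<M_0<M'$. The test of Section~\ref{sec32} has the following properties as $n\to\infty$.
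\begin{enumerate}
\item[(a)] Its rejection probability tends to $0$ uniformly over the processes in $\mathcal P$ that satisfy $H_0(M)$.
\item[(b)] Its rejection probability tends to $1$ uniformly over the processes in $\mathcal P\cap\mathcal A$ with $\Delta(M')\ge\kappa_n^2\rho_n$. On $\mathcal P_a$ we have $\rho_n\le Cn^{-2a/(2a+1)}$.
\item[(c)] If $\kappa_n=o(n^{1/3})$, its rejection probability tends to $1$ for every fixed process in $\mathcal P$ that violates $H_0(M')$.
\end{enumerate}
\end{theorem}

The test uses neither $K$ nor $a$, and the radius in (b) is that of the observed process. The ratio $M'/M$ can be arbitrarily close to one. Part (a) includes noninvertible FARMA processes and processes with exact or approximate common factors. The next result shows that the rate on $\mathcal P_a$ cannot be improved, even if the null distribution is known completely.

\begin{theorem}\label{thm2}
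Suppose that some lag $h>q$ is not in $\cI$, as holds for all three hypotheses. Let $1\le a<2\tau-2$ and $0<\iota_n\to0$. For large $n$ there are a process in $\mathcal G_a$ satisfying $H_0(0)$ and finitely many processes in $\mathcal G_a\cap\mathcal A$ with
\[
\Delta_\infty\ge\iota_n\,n^{-2a/(2a+1)}
\]
such that the following holds. For every test, the type I error at the first process plus the largest type II error at the others is at least $1-o(1)$.
\end{theorem}

\subsection{A phase transition under an operator norm bound}

\begin{theorem}\label{thm3}
Consider the FARMA$(p,q)$ model with $1\le p\le q$. Let $M>0$ and $1\le a<2\tau-2$, and let $\varrho_n$ be given by \eqref{varrho}. There is a constant $b_0$ such that, with $\ell_n=(\log n)^{b_0}$, the following hold.
\begin{enumerate}
\item[(a)] The rejection probability of the test of Section~\ref{sec33} tends to $0$ uniformly over the processes in $\mathcal G_a$ that satisfy $H_0^{\rm op}(M)$. It tends to $1$ uniformly over the processes in $\mathcal G_a\cap\mathcal A$ with $\Delta^{\rm op}(\ell_n)\ge\ell_n\varrho_n$, and hence over those with $\Delta_\infty\ge\ell_n\varrho_n$.
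\item[(b)] For every test, the supremum of the type I error over that null class plus the supremum of the type II error over the processes in $\mathcal G_a\cap\mathcal A$ with $\Delta_\infty\ge\varrho_n/\ell_n$ is at least $1-o(1)$.
\end{enumerate}
\end{theorem}

Curves with the eigenvalue decay of Brownian motion have $a=2$, so for them the operator norm bound costs at most logarithms. At $a=1$ the rate is $n^{-1/2}$. This is the endpoint of the prediction rate $n^{-a/(a+1)}$ familiar from functional regression \citep{CY}.

\appendix

\section{Technical proofs of main results}

Stochastic order symbols are uniform over the class considered. We write $P_\cE$ for the projection on $\cE$ and $\Gamma_\cE$ for the compression of $\Gamma$ to $\cE$. We also set
\[
D_U=\bigoplus_{i\in\cI}i^{-\tau}\Sigma,\qquad D=\Sigma\oplus D_U,\qquad E_b=(\wh N_b-N;\wh H_b-H),
\]
\[
\wh m(\mu)=\tr\wh\Gamma_0(\wh\Gamma_0+\mu)^{-1},\qquad \beta=\|\Gamma^{1/2}(I-P_\cE)\|^2 .
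\]
Note that $\tr D\le C$. Lemmas~\ref{lem1}--\ref{lem4} are proved in Appendix~\ref{appB}.

\subsection{Proof of Theorem \ref{thm1}}

Write $\kappa=\kappa_n$ and $\rho=\rho_n$.

\emph{Step 1: the pilot quantities.} We claim that
\begin{equation}\label{pilot}
d=\OP(n^2\rho^2),\qquad \beta=\OP(\rho),\qquad \|(I-P)D_U^{1/2}\|^2=\OP(d^{-1/2}).
\end{equation}
If $d-1\ge n^2\rho^2$, then $\wh\gamma_d>\sqrt{d-1}/n\ge\rho$, and so $d\le2\wh m(\rho)$. Lemma~\ref{lem1} and \eqref{rho} give the first claim. In particular $d=\OP(n^{2/3})$ and $\lambda=\OP(\kappa\rho)$.

Since $m(\rho)\le Cn^{2/3}$, Lemma~\ref{lem2}(a) applies to block $0$ on the whole space. It gives $\beta\le C(\wh\gamma_{d+1}+\rho)\le C(\sqrt d/n+\rho)$ with probability tending to one, which is the second claim. The left side of the third claim is at most $\tr\wh D_U/\sqrt d+\|\wh\Sigma-\Sigma\|$, and Lemma~\ref{lem1} bounds this by $\OP(d^{-1/2})$.

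In Steps 2--4, the operators $N$, $H$ and $E_b$ are restricted to $\cE$. By Lemma~\ref{lem2}(a) for block $1$, with probability tending to one,
\begin{equation}\label{omega}
\wh\Omega^{-1}\ge c\lambda(\Gamma_\cE+\lambda).
\end{equation}

\emph{Step 2: a uniform approximation.} Put $R=(I-G)N-\Phi PH$ and $Q(G,\Phi)=|R\wh\Omega^{1/2}|_F^2$. We show that
\begin{equation}\label{unif}
\sup_{G,\ |\Phi|_F\le M}\frac{|\wh Q(G,\Phi)-Q(G,\Phi)|}{1+Q(G,\Phi)}=\OP(\kappa^{-1/2}).
\end{equation}
Let $F_b=E_b\wh\Omega^{1/2}$, $J=(I,0)$ and $B=J-(G,\Phi P)$. Both $B$ and $(I-G)B$ differ from $J$ by an operator of Hilbert--Schmidt norm at most $\sqrt r+M$. We have
\[
\wh Q-Q=\langle R\wh\Omega^{1/2},B(F_2+F_3)\rangle+\langle BF_2,BF_3\rangle .
\]
Let $b\in\{2,3\}$, and let a projection $\Pi$ and an operator $X$ on $\cE$ be determined by the earlier blocks. Lemma~\ref{lem1} and \eqref{omega} give
\begin{equation}\label{F}
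|F_b\Pi|_F^2=\OP\Big(\frac{\rank\Pi}{n\lambda}\Big),\qquad
|F_bX^*|_F=\OP\Big(\frac{|X|_F}{\sqrt{n\lambda}}\Big).
\end{equation}
The second bound also holds for $|\langle JF_b,X\rangle|$ when $X$ takes values in $\cH$. The coupling remainder $E_b''$ contributes only $\OP(n^{-2}/\lambda)$ to $|F_b|_F$, which is negligible because $\lambda\ge1/n$.

Recall that $n\lambda=\kappa\sqrt d$. Applying \eqref{F} with $\Pi=I$, and then with $X=F_2$ and $X=JF_2$, yields
\[
|\langle BF_2,BF_3\rangle|\le|\langle JF_2,JF_3\rangle|+C|F_3F_2^*|_F=\OP(1/\kappa).
\]

For the linear term, let $\Pi_1$ project on the range of $(PH\wh\Omega^{1/2})^*$. Let $\Pi$ be $\Pi_1$ plus the projection on the right singular vectors of $N\wh\Omega^{1/2}(I-\Pi_1)$ belonging to its $r$ largest nonzero singular values. Put $X=N\wh\Omega^{1/2}(I-\Pi)$. These operators depend only on blocks $0$ and $1$, and not on $(G,\Phi)$. Moreover $\rank\Pi\le\lceil\sqrt d\rceil+r$.

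By construction $R\wh\Omega^{1/2}(I-\Pi)=(I-G)X$. The Eckart--Young theorem gives
\[
|X|_F^2\le|(I-G)N\wh\Omega^{1/2}(I-\Pi_1)|_F^2\le Q(G,\Phi)
\]
for every $(G,\Phi)$. Therefore
\[
|\langle R\wh\Omega^{1/2},BF_b\rangle|\le CQ^{1/2}|F_b\Pi|_F+|\langle JF_b,X\rangle|+C|F_bX^*|_F\le Q^{1/2}\,\OP(\kappa^{-1/2}),
\]
uniformly in $(G,\Phi)$. This proves \eqref{unif}.

\emph{Step 3: proof of (a).} Let $(G_0,\Phi_0)$ satisfy \eqref{null}, and evaluate the criterion at $(G_0,\Phi_0P)$. There
\[
R=\Phi_0(I-P)H=\Phi_0(I-P)\wh H_1-\Phi_0(I-P)(\wh H_1-H).
\]
The definition of $\wh\Omega$ gives $\|(I-P)\wh H_1\wh\Omega^{1/2}\|\le1$. By \eqref{omega}, Lemma~\ref{lem1} and \eqref{pilot},
\begin{align*}
|\Phi_0(I-P)(\wh H_1-H)\wh\Omega^{1/2}|_F^2
&\le C\lambda^{-1}|\Phi_0(I-P)(\wh H_1-H)(\Gamma_\cE+\lambda)^{-1/2}|_F^2\\
&=\OP\Big(\frac{d^{-1/2}\,d}{n\lambda}\Big)=\OP(1/\kappa).
\end{align*}
Hence $Q^{1/2}\le|\Phi_0(I-P)|_F+\oP(1)$ at this point. By \eqref{unif},
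\[
T_n\le|\Phi_0(I-P)|_F^2+|\Phi_0P|_F^2+\oP(1)\le M^2+\oP(1).
\]

\emph{Step 4: a lower bound for $T_n$.} For a positive finite-rank operator $T$, let $t_r(T)=\min_G\tr(I-G)T$. This is the sum of its eigenvalues after the $r$ largest. We use the ridge identity
\[
\min_\Phi\big\{|(N-\Phi H)A^{-1/2}|_F^2+|\Phi|_F^2\big\}=\tr N(A+H^*H)^{-1}N^*,
\]
valid for arbitrary $N,H$ and positive definite $A$. Together with \eqref{unif}, it gives
\[
T_n\ge(1-\oP(1))\,t_r(N\wh A^{-1}N^*)-\oP(1),\qquad \wh A=\wh\Omega^{-1}+H^*PH .
\]
Put $L=\sqrt\kappa$ and $A=L\lambda(\Gamma_\cE+\lambda)+H^*H$. The quantity
\begin{equation}\label{calJ}
\mathcal J=t_r(NA^{-1}N^*)=\min_{G,\Phi}\Big\{\frac{|((I-G)N-\Phi H)(\Gamma_\cE+\lambda)^{-1/2}|_F^2}{L\lambda}+|\Phi|_F^2\Big\}
\end{equation}
depends only on block $0$.

Fix $\epsilon\in(0,1)$. We have
\[
\wh A\le\lambda(\wh\Gamma_1+\lambda)+(1+\epsilon)H^*H+(1+1/\epsilon)E_1^*E_1 .
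\]
The coupling remainders of Lemma~\ref{lem1} contribute $\oP(\lambda^2)$ to the right side. Thus, with probability tending to one,
\[
\wh A\le(1+\epsilon)A+Z,\qquad Z=2\lambda\wh\Gamma_1'+2(1+1/\epsilon)E_1'^*E_1' .
\]
The same lemma gives $\EE[Z\mid\text{block }0]\le C_\epsilon\lambda\Gamma_\cE\le(C_\epsilon/L)A$.

Assume $\mathcal J>0$, and let $T=NA^{-1}N^*$. Define $S=\min\{1,(\mathcal J/T)^{1/2}\}$ by functional calculus, and put $X=SNA^{-1}$. Then $XAX^*=STS=\min(T,\mathcal J)$. This operator has $t_r$ equal to $\mathcal J$ and trace at most $(r+1)\mathcal J$. Expanding $(SN-X\wh A)\wh A^{-1}(SN-X\wh A)^*\ge0$ gives
\[
SN\wh A^{-1}N^*S\ge2STS-X\wh AX^*\ge(1-\epsilon)STS-XZX^* .
\]
Since $S$ is a contraction, it follows that $t_r(N\wh A^{-1}N^*)\ge(1-\epsilon)\mathcal J-\tr XZX^*$. The last trace has conditional mean at most $C_\epsilon(r+1)\mathcal J/L$, and $L\to\infty$. Therefore
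\begin{equation}\label{lowerT}
T_n\ge(1-\epsilon-\oP(1))\,\mathcal J-\oP(1).
\end{equation}
This also holds when $\mathcal J=0$.

\emph{Step 5: proof of (b) and (c).} Choose $\epsilon$ with $(1-\epsilon)M'^2>M_0^2$. By \eqref{lowerT}, it suffices to show that $\Pr(\mathcal J<M'^2)\to0$. On that event, \eqref{calJ} provides $(G,\Phi)$ with $|\Phi|_F\le M'$ and
\begin{equation}\label{small}
|RP_\cE(\Gamma_\cE+\lambda)^{-1/2}|_F^2\le L\lambda M'^2,\qquad\text{where now } R=(I-G)N-\Phi H
\end{equation}
acts on the whole instrument space. For a process in $\mathcal A$, Lemma~\ref{lem3} then gives
\[
\Delta(M')\le C(L\lambda+\beta)=\OP(\kappa^{3/2}\rho).
\]
This proves the power statement in (b). The bound on $\rho_n$ follows from \eqref{rho} and Lemma~\ref{lem4}.

For (c), $R$ is the cross-covariance of $V_t$ with a variable of bounded second moment, so $|R(I-P_\cE)|_F^2\le C\beta$. With \eqref{small} and $L\lambda=\oP(1)$, this bounds $|R|_F$ by a quantity that is $\oP(1)$. It remains to show that $\inf|(I-G)N-\Phi H|_F>0$ when $H_0(M')$ fails, the infimum being over $G$ and $|\Phi|_F\le M'$.

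Suppose that the infimum is zero. Take a minimizing sequence with $G_l=\sum_{i\le r}g_{l,i}\otimes g_{l,i}$. Pass to a subsequence along which $g_{l,i}$ and $\Phi_l$ converge weakly to $g_i$ and $\Phi$. Since $N$ is compact, $N=\Phi H+\sum_ig_i\otimes N^*g_i$. If $G$ projects on the span of the $g_i$, then $(I-G)N=(I-G)\Phi H$. So $H_0(M')$ holds, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

Let $d=\lceil n^{2/(2a+1)}\rceil$. Take independent standard Gaussian white noises $e_t\in\mathbb R$, $e_t',\zeta_t\in\mathbb R^r$ and $\xi_t\in\mathbb R^d$. In orthonormal coordinates of $\cH$, define
\[
Y_t=c_0\big(e_t+\vartheta^\top\xi_{t-h},\ e_t'+c_1\zeta_{t-h},\ \zeta_t,\ d^{-a/2}\xi_t\big).
\]
The null process has $\vartheta=0$. It satisfies $H_0(0)$, with $G$ the projection on the second group of coordinates. The alternatives have $\vartheta\in\{\pm\sigma/\sqrt d\}^d$, where $c_0^2\sigma^2=\iota_nn^{-2a/(2a+1)}$. Thus $\sigma^2d^a\to0$.

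These processes satisfy \eqref{ar} with a single nonzero kernel, for which $|\psi_h|_F^2=\sigma^2d^a+rc_1^2$. They are $h$-dependent. Before the coordinates are rescaled, the transfer function has norm at most $2$, and $\Sigma$ dominates the innovation covariance. Hence \eqref{dom} holds with $K_2=4$. By Proposition~\ref{prop}, they lie in $\mathcal G_a\cap\mathcal A$ for small fixed $c_0,c_1>0$ and large $n$.

The vector $(\xi_{t-h},\zeta_{t-h})$ is a linear function of $V_t$, because $h>q$. It is independent of $U_t$, because $h\notin\cI$. Its coefficient in $Y_t$ has the $r+1$ singular values $c_0\sigma,c_0c_1,\ldots,c_0c_1$. Therefore $\Delta_\infty\ge c_0^2\sigma^2$ for large $n$.

Now reveal all the $\xi_t$, and mix uniformly over $\vartheta$. Let $\vartheta'$ be an independent copy of $\vartheta$ and $s=\vartheta^\top\vartheta'$. The chi-square divergence of the mixture from the null satisfies
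\[
1+\chi^2=\EE\Big[\EE_\xi\, e^{(\vartheta^\top\xi_0)(\vartheta'^\top\xi_0)}\Big]^n
=\EE\big\{(1-s)^2-\sigma^4\big\}^{-n/2}.
\]
Since $|s|\le\sigma^2\to0$, this is at most
\[
e^{Cn\sigma^4}\,\EE e^{ns}\le\exp\{Cn\sigma^4+n^2\sigma^4/(2d)\}\le e^{C\iota_n^2}.
\]
Hence the total variation distance tends to zero. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}(a)}

Write $\varrho=\varrho_n$. The choice \eqref{varrho} gives
\begin{equation}\label{balance}
d\le2\sqrt n,\qquad d^{-a}\asymp\varrho\ge1/n,\qquad (\sqrt d+d^{2-a})/n\le C\varrho .
\end{equation}
In this proof, $x\lesssim y$ means that $x\le(\log n)^Cy$ with probability tending to one, uniformly over $\mathcal G_a$ and simultaneously over the indices involved. The grid has $\mathcal O(\log n)$ points. Markov's inequality can therefore be applied simultaneously at all grid points and all dyadic scales below.

\emph{Step 1: the pilot quantities.} Lemmas~\ref{lem1} and \ref{lem4} give $\wh m(\mu)\lesssim\mu^{-1/a}$ for dyadic $\mu\in[1/n,n]$. At most $2\wh m(\mu)$ eigenvalues of $\wh\Gamma_0$ exceed $\mu$, so $\wh\gamma_j\lesssim j^{-a}$ for $j\le d+1$. The same bound holds for the eigenvalues of $\wh D$, because $\wh\Sigma$ is a compression of $\wh\Gamma_0$.

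Lemma~\ref{lem2}(a) gives $\Gamma\lesssim\wh\Gamma_0+\varrho$, and hence $D\lesssim\wh D+\varrho$. Consequently,
\begin{equation}\label{Lam}
\beta\lesssim\varrho,\qquad \|\Lambda^{-1/2}D^{1/2}\|^2\lesssim n/d,\qquad |\Lambda^{-1/2}D^{1/2}|_F^2\lesssim n .
\end{equation}
For the last bound, the first $d$ squared singular values contribute $\lesssim n$. The others contribute at most $\mu_0^{-1}\sum_{j>d}s_j(D)\le Cn$, because
\begin{equation}\label{tail}
\sum_{i\ge j}s_i(D)\le Cj^{1-a}.
\end{equation}
When $a=1$, \eqref{tail} is just the bound on the trace. Lemma~\ref{lem2}, applied to block $1$, gives
\begin{equation}\label{twosided}
\Gamma_\cE+\varrho\lesssim W^{-2}\lesssim\Gamma_\cE+\varrho .
\end{equation}

Next we show that
\begin{equation}\label{opnoise}
\|\Lambda^{-1/2}E_1W\|\lesssim1 .
\end{equation}
The remainder $E_1''$ is negligible, since $\|\Lambda^{-1/2}\|\,\|W\|\le Cn^{3/2}$. By \eqref{twosided}, we may replace $W$ by $(\Gamma_\cE+\varrho)^{-1/2}$ and condition on block $0$. We must then bound the centered average of $x_t\otimes z_t$ over a stationary Gaussian stretch, where
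\[
x_t=\Lambda^{-1/2}(Y_t;U_t),\qquad z_t=(\Gamma_\cE+\varrho)^{-1/2}P_\cE V_t .
\]
Symmetrization with an independent copy, followed by a rotation of the two copies by $\pi/4$, bounds its expected norm by $2\,\EE\|n_0^{-1}\sum_tx_t'\otimes z_t\|$. Here $(x_t')$ is a copy of $(x_t)$ that is independent of $(z_t)$.

By \eqref{dom}, the covariance of $(x_t')$ is dominated by that of independent vectors with covariance $C\Lambda^{-1/2}D\Lambda^{-1/2}$. Replacing $(x_t')$ by such vectors increases the expected norm, by Jensen's inequality. For a standard Gaussian matrix $\Xi$, Chevet's inequality states that $\EE\|A_1\Xi A_2\|\le\|A_1\|\,|A_2|_F+|A_1|_F\|A_2\|$ \citep[Proposition 10.1]{HMT}. The matrix with rows $z_t$ has expected squared Frobenius norm at most $nd$. Its expected squared operator norm is at most $Cn$, by Lemma~\ref{lem2}(b). Together with \eqref{Lam}, this proves \eqref{opnoise}.

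In Steps 2--4 we absorb $W$ into the notation. Thus $N$, $H$, $\wh H_1$ and $E_b$ stand for their restrictions to $\cE$, multiplied on the right by $W$. With $A=(N;H)$ we have $\wh A_b=A+E_b$.

\emph{Step 2: consequences of \eqref{stage1}.} Suppose that \eqref{stage1} holds, with $L_1$ any fixed power of $\log n$. Put $X_\mu=P_\mu A\Omega_\mu^{1/2}$. Since $\Lambda_{k(\mu)+1}\le\mu$, the definition of $P_\mu$ and \eqref{opnoise} give
\begin{equation}\label{rest}
\|(I-P_\mu)A\Omega_\mu^{1/2}\|^2\lesssim\mu .
\end{equation}
Weyl's inequality, \eqref{stage1} and \eqref{opnoise} give $s_j(X_\mu)^2\lesssim\Lambda_{\lceil j/2\rceil}+\mu$. The rank of $X_\mu$ is at most $\min\{2k(\mu),d\}$, and $\mu<\Lambda_{\lceil j/2\rceil}$ for $j\le2k(\mu)$. Hence $s_j(X_\mu)^2\lesssim dj^{-a}/n$ for all $j$. We claim that
\begin{equation}\label{gram}
\|\wh S_\mu-X_\mu X_\mu^*\|_1\lesssim\varrho .
\end{equation}

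Let $F_b=E_b\Omega_\mu^{1/2}$. It suffices to bound the trace norms of $F_2X_\mu^*$, $F_3X_\mu^*$ and $F_3F_2^*$. For $0\le j\le\lceil\log_2d\rceil$, let $J_j$ project on the eigenvectors of $D$ with indices in $[2^j,2^{j+1})$. Enlarge the last of these projections so that they sum to $I$. Then $\rank(J_jF_b)\le2^j$, because $\dim\cE=d$, and $|J_jD^{1/2}|_F^2\le C2^{j(1-a)}$ by \eqref{tail}.

Each of $X=X_\mu$ and $X=F_2$ is a sum of pieces $X_i$, $0\le i\le\lceil\log_2d\rceil$, with
\[
\rank X_i\le2^i,\qquad |X_i|_F^2\lesssim d\,2^{i(1-a)}/n .
\]
For $X_\mu$, group the singular values dyadically. For $F_2$, take $X_i=J_iF_2$ and use Lemma~\ref{lem1} and \eqref{twosided}. In each of the three products $F_bX^*$, the factor $X$ is determined by the blocks before $b$. Lemma~\ref{lem1} therefore gives
\[
\|J_jF_bX_i^*\|_1\le2^{\min(i,j)/2}|J_jF_bX_i^*|_F
\lesssim\frac{\sqrt d}{n}\,2^{\min(i,j)/2+(i+j)(1-a)/2}
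\le\frac{\sqrt d}{n}\,2^{(3/2-a)\min(i,j)} .
\]
The remainders $E_b''W$ have norm $\OP(n^{-3/2})$, which is negligible compared with $(2^{j(1-a)}/n)^{1/2}$. By \eqref{balance}, the last displayed expression is at most $C\varrho$. Summing over $i$ and $j$ proves \eqref{gram}.

\emph{Step 3: size.} Under the null hypothesis, $N=\Phi H$ with $\|\Phi\|\le M$. By construction,
\[
\|(\Lambda_U+\mu)^{-1/2}\wh H_1\Omega_\mu^{1/2}\|\le1 .
\]
With \eqref{opnoise}, this gives $s_j(H\Omega_\mu^{1/2})^2\lesssim\Lambda_j+\mu$. The same bound holds with $A=(\Phi;I)H$ in place of $H$. By \eqref{opnoise}, Weyl's inequality and $\Lambda_{\lceil j/2\rceil}\le2^a\Lambda_j$, it also holds for $\wh A_1$. We can therefore fix $L_1$ so that \eqref{stage1} holds with probability tending to one.

For $B=(I,-\Phi)$ we have $BA=0$, so \eqref{rest} gives $\|BX_\mu\|^2\lesssim\mu$. The map $S\mapsto\tr(S-L_2\mu)_+$ is $1$-Lipschitz in the trace norm. By \eqref{gram}, we can fix $L_2$ so that \eqref{stage2} also holds with probability tending to one.

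\emph{Step 4: power.} Suppose that the test accepts, and let $\Phi$ and $B$ be as in \eqref{stage2}. By \eqref{gram},
\[
\tr(BX_\mu X_\mu^*B^*-L_2\mu)_+\lesssim\varrho .
\]
Truncate the singular values of $BX_\mu$ at $\sqrt{L_2\mu}$, and use \eqref{rest}. This gives, for every $\mu$,
\[
(N-\Phi H)\Omega_\mu^{1/2}=Z_\mu+R_\mu,\qquad \|Z_\mu\|^2\lesssim\mu,\qquad |R_\mu|_F^2\lesssim\varrho .
\]
Let $\Pi_\mu$ be the spectral projection of $H^*H$ on $(\mu/2,\mu]$ if $\mu>\mu_0$, and on $[0,\mu_0]$ if $\mu=\mu_0$. These projections sum to $I$, since $\|H\|\lesssim1$. By \eqref{opnoise}, $\Omega_\mu^{-1}\lesssim I+H^*H/\mu$, and so $\|\Omega_\mu^{-1/2}\Pi_\mu\|\lesssim1$.

For $\mu>\mu_0$ we have $\Pi_\mu H^+H=\Pi_\mu$ and $\|\Pi_\mu H^+\|^2\le2/\mu$. Define
\[
\Phi'=\Phi+\sum_{\mu>\mu_0}Z_\mu\Omega_\mu^{-1/2}\Pi_\mu H^+ .
\]
Then $\|\Phi'\|\lesssim1$, and
\[
N-\Phi'H=Z_{\mu_0}\Omega_{\mu_0}^{-1/2}\Pi_{\mu_0}+\sum_\mu R_\mu\Omega_\mu^{-1/2}\Pi_\mu .
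\]
The first term has rank at most $d$, and $d\mu_0=d^{2-a}/n\le C\varrho$. Hence $|N-\Phi'H|_F^2\lesssim\varrho$.

For a process in $\mathcal A$, combine this with \eqref{Lam}, \eqref{twosided} and the second case of Lemma~\ref{lem3}. We obtain $\EE|\Pred(Y_t-\Phi'U_t)|^2\lesssim\varrho$. If $b_0$ is large enough, acceptance thus implies $\Delta^{\rm op}(\ell_n)<\ell_n\varrho$, outside an event whose probability tends to zero uniformly. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}(b)}

For $a\ge3/2$ the claim follows from Theorem~\ref{thm2}. Let $a<3/2$, and put
\[
L=\lceil\log n\rceil,\qquad \nu=2\lceil\sqrt n/L\rceil,\qquad d=2\nu L\asymp\sqrt n,\qquad \vartheta^2=1/(4L^2d).
\]

\emph{Step 1: two random matrices.} Let $f(x)=\mathrm T_L(2x-1)$, where $\mathrm T_L$ is the Chebyshev polynomial. Let $\sigma_1^2,\ldots,\sigma_L^2$ be the roots, with multiplicity, of $f(x)-f(0)$ under the null and of $f(x)$ under the alternative. All roots lie in $[0,1]$. Under the null, one $\sigma_i$ is zero. Under the alternative, all $\sigma_i\ge\sin(\pi/(4L))\ge1/(2L)$. The two polynomials differ by a constant. By Newton's identities, $\sum_i\sigma_i^{2j}$ is therefore the same in both cases for $j<L$.

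Let $X_1,\ldots,X_\nu$ be independent copies of
\[
X=\vartheta\sum_{i=1}^L\sigma_iu_iv_i^\top,
\]
where the $u_i,v_i$ are independent and uniform on $\{\pm1\}^d$. Put $A=(2\sqrt n)^{-1}\sum_kX_k$, and let $\Xi$ be an independent $d\times d$ standard Gaussian matrix. We show that the two laws of $2\sqrt nA+\Xi$ are at total variation distance $o(1)$.

The cumulant tensors of $X$ vanish in odd orders and are proportional to $\sum_i\sigma_i^l$ in even orders $l$. Hence the moment tensors $\EE_0X^{\otimes l}$ and $\EE_1X^{\otimes l}$ under the two hypotheses agree for $l<2L$. For even $l$ and independent copies $u',v'$,
\[
\EE\big(\langle u,u'\rangle\langle v,v'\rangle\big)^l\le d^l\{(l-1)!!\}^2\le d^l\,l!.
\]
Under either hypothesis, Minkowski's inequality then gives
\[
|\EE X^{\otimes l}|^2=\EE\langle X,X'\rangle^l\le(\vartheta^2L^2d)^l\,l!=4^{-l}\,l!.
\]
Let $f_0,f_1$ be the two densities of $X+\Xi$ with respect to the law of $\Xi$. The inner product of the densities of two Gaussian shifts $x,x'$ is $e^{\langle x,x'\rangle}$. Expanding the exponential gives
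\[
\EE(f_0-f_1)^2(\Xi)=\sum_l\frac{|\EE_0X^{\otimes l}-\EE_1X^{\otimes l}|^2}{l!}\le4\sum_{l\ge2L}4^{-l}\le6\cdot16^{-L}.
\]
Adding an independent matrix does not increase total variation. Exchanging the $X_k$ one at a time therefore bounds the distance between the two laws of $2\sqrt nA+\Xi$ by $2\nu4^{-L}$, which tends to zero.

\emph{Step 2: their geometry.} Write $A=(A_1;A_2)$, where $A_2$ has $\nu(L-1/2)$ rows. We use two facts about an $m_1\times m_2$ matrix of independent signs with $m_1\ge m_2$ \citep{RV}. Its norm is at most $C\sqrt{m_1}$, and its smallest singular value is at least $c(\sqrt{m_1}-\sqrt{m_2-1})$, except with probability $2^{-(m_1-m_2+1)}+2e^{-cm_1}$.

Collect the vectors $u_i$ and $v_i$ of all the copies as the columns of matrices $\bm u$ and $\bm v$. Then $A=\vartheta(2\sqrt n)^{-1}\bm u\,{\rm diag}(\sigma)\bm v^\top$. The following statements hold with probability tending to one.

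Under both hypotheses, $\|A\|^2\le Cd/(L^2n)$, and hence $|A|_F^2\le C/L^2$.

Under the null, delete from $\bm u$ one column with $\sigma_i=0$ for each copy. Split the remaining matrix as $(\bm u_1;\bm u_2)$ in the same way as $A$. The matrix $\bm u_2$ has $\nu/2$ more rows than columns, so its smallest singular value is at least $c\sqrt d/L$. Thus
\begin{equation}\label{nullgeom}
A_1=\phi A_2,\qquad \phi=\bm u_1\bm u_2^+,\qquad \|\phi\|\le CL .
\end{equation}

Under the alternative, $A$ has $\nu L$ singular values of size at least $c\sqrt d/(L^2\sqrt n)$. For any $\phi$, the matrix $(\phi A_2;A_2)$ has rank at most $\nu L-\nu/2$. By the Eckart--Young theorem,
\begin{equation}\label{altgeom}
\inf_\phi|A_1-\phi A_2|_F^2\ge c\,\nu d/(L^4n)\ge cL^{-5}.
\end{equation}

\emph{Step 3: the time series.} With independent standard Gaussian white noises $e_t,e_t',\xi_t$ of the appropriate dimensions, define
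\[
y_t=e_t+A_1\xi_{t-q-1},\qquad y_t'=e_t'+A_2\xi_{t-q},\qquad Y_t=c_0d^{-a/2}\big(L^{-2}y_t,\ y_t',\ \xi_t\big).
\]
On the events of Step 2, this process lies in $\mathcal G_a\cap\mathcal A$ for small fixed $c_0$ and large $n$. The argument is the one used for Theorem~\ref{thm2}, since $|A|_F\to0$.

Under \eqref{nullgeom}, we have $y_t-\phi y_{t-1}'=e_t-\phi e_{t-1}'$. This variable, $y_t'$ and $\xi_t$ involve only noise from times $t-q,\ldots,t$. After rescaling, the autoregressive operator has norm $L^{-2}\|\phi\|\to0$. So $H_0^{\rm op}(M)$ holds.

Under the alternative, consider the component along $\xi_{t-q-1}$, which is a linear function of $V_t$. Because $p\le q$, it enters $U_t$ only through $y_{t-1}'$. Hence \eqref{altgeom} gives
\[
\Delta_\infty\ge c_0^2d^{-a}L^{-4}\inf_\phi|A_1-\phi A_2|_F^2\ge c\,n^{-a/2}(\log n)^{-9}.
\]

Finally, reveal all the $\xi_t$. Each row $\alpha$ of $A$ is then observed through a regression $\bm\xi\alpha+e$. Here $\bm\xi$ is one of two $n\times d$ standard Gaussian design matrices, and the errors $e$ are independent across rows. With probability tending to one, both designs have norm at most $2\sqrt n$. On that event, the regression data can be simulated from the corresponding row of $2\sqrt nA+\Xi$: multiply it by $\bm\xi/(2\sqrt n)$ and add independent Gaussian noise with covariance $I-\bm\xi\bm\xi^\top/(4n)$.

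By Step 1, the two mixture laws of $(Y_1,\ldots,Y_n)$ are at total variation distance $o(1)$. Each prior gives probability $1-o(1)$ to its own hypothesis. This proves the claim for any $b_0\ge10$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

The sum in Assumption~\ref{a2} is a quadratic form $\sum_{k,l}a_{kl}e_ke_l$ in the independent variables, with the first factor coming from $Y_{t-i}$ and the second from $\bm Y_t$. Its variance is at most $(K_1-1)\sum a_{kl}^2$. If $Y'$ is an independent copy of the process, then \eqref{dom} gives
\[
\sum_{k,l}a_{kl}^2=\EE\Big(\sum_{t=1}^n\langle Y_{t-i}',B\bm Y_t\rangle\Big)^2\le K_2n|\Sigma^{1/2}B\Gamma^{1/2}|_F^2 .
\]
Every linear form $x$ in the $e_k$ satisfies $\EE x^4\le K_1(\EE x^2)^2$. H\"older's inequality then gives $(\EE x^2)^{1/2}\le\sqrt{K_1}\,\EE|x|$. \hfill$\square$

\section{Auxiliary lemmas}\label{appB}

\begin{lemma}\label{lem1}
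On $\mathcal P$ we have $E_b=E_b'+E_b''$ and $\wh\Gamma_b\le2\wh\Gamma_b'+\OP(n^{-4})I$, where $\EE|E_b''|_F\le Cn^{-2}$. The operators $E_b'$ and $\wh\Gamma_b'$ are computed from a stationary copy of the process that is independent of the earlier blocks. For fixed operators $B,A_1,A_2$,
\[
\EE\langle B,E_b'\rangle^2\le\frac Cn|D^{1/2}B\Gamma^{1/2}|_F^2,\qquad
\EE|A_1E_b'A_2|_F^2\le\frac Cn|A_1D^{1/2}|_F^2\,|\Gamma^{1/2}A_2|_F^2 .
\]
Moreover, $\|\wh\Sigma-\Sigma\|=\OP(n^{-1/2})$ and $\EE\wh m(\mu)\le2m(\mu)+Cn^{-4}/\mu$.
\end{lemma}

\begin{proof}
Replace all $\eta_s$, $s\le2bn_0$, by independent copies, and use the entire past of the resulting process. Let $t$ lie in block $b$. Apply Assumption~\ref{a1} to the lags up to $n_0/2$, and use $\tau\ge3$ for the remaining lags. This shows that the observed and coupled versions of $(Y_t,U_t,V_t)$ differ by at most $Cn^{-2}$ in root mean square. The two decompositions follow by the Cauchy--Schwarz inequality.

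Put $w_0=1$ and $w_i=i^{-\tau}$, and let $B_i$ be the component of $B$ belonging to $Y_{t-i}$. Assumption~\ref{a2} and Minkowski's inequality give
\[
(\EE\langle B,E_b'\rangle^2)^{1/2}\le Cn^{-1/2}\sum_iw_i|\Sigma^{1/2}B_i\Gamma^{1/2}|_F .
\]
The first moment bound follows from the Cauchy--Schwarz inequality and $\sum w_i<\infty$. Summing it over $B=A_1^*u\otimes A_2v$, with $u$ and $v$ in orthonormal bases, gives the second. The bound for $\wh\Sigma$ follows from Assumption~\ref{a2} in the same way.

Finally,
\[
\wh m(\mu)=\min_B\big\{\mu^{-1}\tr(I-B)\wh\Gamma_0(I-B)^*+|B|_F^2\big\}.
\]
Insert $B=\Gamma(\Gamma+\mu)^{-1}$, pass to the coupled process and take expectations.
\end{proof}

Part (a) of the next lemma adapts the small-ball approach of \citet{KM}.

\begin{lemma}\label{lem2}
Let $b\in\{0,1\}$. Let a closed subspace $\cE$ and a number $\mu\ge1/n$ be deterministic if $b=0$, and determined by block $0$ if $b=1$. Compress $\wh\Gamma_b$ to $\cE$. The following hold on $\mathcal P$.
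\begin{enumerate}
\item[(a)] Outside an event of probability $o(1)$, the inequality $\tr\Gamma_\cE(\Gamma_\cE+\mu)^{-1}\le n^{0.7}$ implies $\Gamma_\cE+\mu\le8K^2(\wh\Gamma_b+\mu)$.
\item[(b)] If the process is Gaussian and $\dim\cE\le n^{0.7}$, then $\EE\|(\Gamma_\cE+\mu)^{-1/2}\wh\Gamma_b(\Gamma_\cE+\mu)^{-1/2}\|\le C$. The same holds for $\wh\Gamma_b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l=\lceil n^{0.27}\rceil$. For each $t$ in the block, form $V_t'$ by replacing the $\eta_s$, $s\le t-l$, with copies drawn afresh for that $t$. Then $\EE|V_t-V_t'|^2\le Cl^{-4}$. Within each residue class modulo $l$, the $V_t'$ are i.i.d.\ and independent of the earlier blocks.

(a) Consider the ellipsoid of $v\in\cE$ with $\langle v,(\Gamma+\mu)v\rangle\le1$. On it, replacing $V_t$ by $V_t'$ changes the block average of $|\langle v,V_t\rangle|$ by $\OP(\mu^{-1/2}l^{-2})=\oP(1)$. Apply symmetrization and the contraction inequality \citep[Theorem 4.12]{LT} in each residue class. The conditional mean of the largest deviation of the average of $|\langle v,V_t'\rangle|$ from its expectation is then at most
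\[
C\big\{(l/n)\tr\Gamma_\cE(\Gamma_\cE+\mu)^{-1}\big\}^{1/2}=o(1).
\]
With probability tending to one, the total deviation is at most $1/(2K)$. For $v$ on the boundary of the ellipsoid, Assumption~\ref{a3} then gives
\[
1\le\langle v,\Gamma v\rangle^{1/2}+\sqrt\mu\,|v|\le K\langle v,\wh\Gamma_bv\rangle^{1/2}+\tfrac12+\sqrt\mu\,|v| .
\]
This implies $1\le8K^2\langle v,(\wh\Gamma_b+\mu)v\rangle$.

(b) In one residue class, the vectors $(\Gamma_\cE+\mu)^{-1/2}P_\cE V_t'$ are independent Gaussian vectors with covariance at most $I$. The matrix they form has expected squared norm at most $C(n/l+\dim\cE)\le Cn/l$. Sum over the $l$ classes and divide by $n_0$. The coupling error adds at most $Cl^{-4}/\mu=o(1)$. The same argument applies to the stationary copy defining $\wh\Gamma_b'$.
\end{proof}

\begin{lemma}\label{lem3}
Let the process lie in $\mathcal A$, and put $R=(I-G)N-\Phi H$. For every finite-dimensional $\cE$ and every $\lambda>0$,
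\[
\EE\big|\Pred((I-G)Y_t-\Phi U_t)\big|^2\le|RP_\cE(\Gamma_\cE+\lambda)^{-1/2}|_F^2+C(\beta+\lambda)(1+|\Phi|_F^2).
\]
If $\cI\subset\{1,\ldots,q\}$, then $|\Phi|_F$ may be replaced by $\|\Phi\|$.
\end{lemma}

\begin{proof}
Write \eqref{ar} as $Y_t=\psi\bm Y_t+\varepsilon_t$, with $|\psi|_F\le K$. Then $\bm Y_{t+1}=T\bm Y_t+(\varepsilon_t,0,\ldots)$, where $T$ consists of $\psi$ and a weighted shift, and $\|T\|^2\le1+K^2$. Hence
\[
\Pred\bm Y_t=T^qV_t,\qquad \Pred Y_{t-i}=\psi T^{q-i}V_t\quad(0\le i\le q).
\]
So the predictor in the lemma equals $\Psi V_t$, with $|\Psi|_F\le C(1+|\Phi|_F)$. If $\cI\subset\{1,\ldots,q\}$, then $|\Psi|_F\le C(1+\|\Phi\|)$. In both cases $R=\Psi\Gamma$, and
\[
\EE|\Psi V_t|^2-|RP_\cE(\Gamma_\cE+\lambda)^{-1/2}|_F^2=\min_B\big\{\EE|\Psi V_t-BP_\cE V_t|^2+\lambda|B|_F^2\big\}.
\]
The choice $B=\Psi P_\cE$ bounds the right side by $(\beta+\lambda)|\Psi|_F^2$.
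\end{proof}

\begin{lemma}\label{lem4}
On $\mathcal P_a$ we have $m(\mu)\le C\mu^{-1/a}$ for all $\mu>0$.
\end{lemma}

\begin{proof}
For $a=1$, use $m(\mu)\le\tr\Gamma/\mu$. For $a>1$, the Cauchy--Schwarz inequality gives $\Gamma\le C\bigoplus_{j\ge1}j^{2-2\tau}\Sigma$. Hence
\[
m(\mu)\le\sum_{j,k\ge1}\min\{1,\,Cj^{2-2\tau}k^{-a}/\mu\}\le C\mu^{-1/a}\sum_{j\ge1}j^{(2-2\tau)/a}.
\]
The last series converges because $a<2\tau-2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[\'Alvarez-Li\'ebana et~al.(2025)]{AL}
\'Alvarez-Li\'ebana, J., L\'opez-P\'erez, A., Gonz\'alez-Manteiga, W. and Febrero-Bande, M. (2025). A goodness-of-fit test for functional time series with applications to Ornstein--Uhlenbeck processes. \emph{Comput. Statist. Data Anal.} 203, 108092.

\bibitem[Angrist and Krueger(1995)]{AK}
Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.

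\bibitem[Bosq(2000)]{Bosq}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

\bibitem[Breunig and Chen(2020)]{BC}
Breunig, C. and Chen, X. (2020). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. arXiv:2006.09587.

\bibitem[Cai and Yuan(2012)]{CY}
Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.

\bibitem[Chang et~al.(2026)]{Chang}
Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

\bibitem[Chao et~al.(2014)]{Chao}
Chao, J. C., Hausman, J. A., Newey, W. K., Swanson, N. R. and Woutersen, T. (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{J. Econometrics} 178, 15--21.

\bibitem[Cui et~al.(2026)]{CDZ}
Cui, Y., Dette, H. and Zhou, Z. (2026). Model specification test for stationary functional time series. arXiv:2609.27182.

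\bibitem[Gonz\'alez-Manteiga et~al.(2023)]{GM}
Gonz\'alez-Manteiga, W., Ruiz-Medina, M. D. and Febrero-Bande, M. (2023). Testing the goodness-of-fit of a functional autoregressive model. arXiv:2303.09644.

\bibitem[Halko et~al.(2011)]{HMT}
Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53, 217--288.

\bibitem[Hilgert et~al.(2013)]{HMV}
Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41, 838--869.

\bibitem[H\"ormann and Kokoszka(2010)]{HK}
H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Ann. Statist.} 38, 1845--1884.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

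\bibitem[Kim et~al.(2024)]{KKR}
Kim, M., Kokoszka, P. and Rice, G. (2024). Projection-based white noise and goodness-of-fit tests for functional time series. \emph{Stat. Inference Stoch. Process.} 27, 693--724.

\bibitem[Kokoszka and Reimherr(2013)]{KR}
Kokoszka, P. and Reimherr, M. (2013). Determining the order of the functional autoregressive model. \emph{J. Time Series Anal.} 34, 116--129.

\bibitem[Koltchinskii and Mendelson(2015)]{KM}
Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.

\bibitem[Kuenzer(2024)]{Kuenzer}
Kuenzer, T. (2024). Estimation of functional ARMA models. \emph{Bernoulli} 30, 117--142.

\bibitem[K\"uhnert et~al.(2026)]{KRA}
K\"uhnert, S., Rice, G. and Aue, A. (2026). Estimating invertible processes in Hilbert spaces, with applications to functional ARMA processes. \emph{Bernoulli} 32, 1523--1546.

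\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li et~al.(2014)]{LNW}
Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. In \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Lundborg et~al.(2022)]{LSP}
Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. Ser. B} 84, 1821--1850.

\bibitem[Mas and Roche(2026)]{MR}
Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

\bibitem[Rudelson and Vershynin(2009)]{RV}
Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 1707--1739.

\bibitem[Santos(2012)]{Santos}
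Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. \emph{Econometrica} 80, 213--275.

\bibitem[Th\'epaut and Verzelen(2021)]{TV}
Th\'epaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

\bibitem[Tiao and Tsay(1989)]{TT}
Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. \emph{J. R. Stat. Soc. Ser. B} 51, 157--213.

\bibitem[Wu(2005)]{Wu}
Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\bibitem[Zhang(2016)]{Zhang}
Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series. \emph{J. Econometrics} 194, 76--95.

\end{thebibliography}
\end{document}
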